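\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Bf}{\mathfrak B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\hf}{\widehat f}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\alg}{\textsc{AuditCB}}

\title{Adversarial contextual bandits reduce to\\ least-squares regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

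\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed contextual bandits in which an adaptive adversary picks a new loss function in every round from a general function class, and the contexts are i.i.d.\ from a distribution that can be sampled. We give a polynomial-time algorithm that accesses the class only through an offline least-squares oracle. With high probability, its regret against all policies over $T$ rounds is $\tO(\sqrt{KT\Bf_T})$, where $\Bf_T$ is the offset Rademacher complexity of the symmetric convex hull of the class. This bound cannot be improved in general. It gives the minimax exponent of $T$ for every convex symmetric class whose fat-shattering dimension is of order $\gamma^{-p}$ with $p\le2$, and it improves the best known exponent for kernel losses. If the loss in round $t$ is only within $\eps_t$ of the class, the regret grows by at most $7\sqrt K\sum_t\eps_t$, and the algorithm does not need to know these errors. To our knowledge, reductions of this kind were previously available only when the loss function is fixed or nearly so.
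\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly observes a context, picks one of $K$ actions, and sees the loss of that action only. When the expected loss is a fixed function from a known class, the problem reduces to supervised learning. \citet{FR20} showed that online regression over the class can be turned into a bandit algorithm with optimal regret, and \citet{SX22} showed that offline least squares is enough when the contexts are i.i.d. These reductions apply to any class. They also tolerate misspecification: a modeling error of size $\eps$ costs about $\eps\sqrt KT$ over $T$ rounds, even if $\eps$ is unknown \citep{FGMZ20,KHA21}. Their analyses, however, depend on there being a single function to estimate.

\citet{NO20} studied a model in which the contexts remain i.i.d.\ but an adversary chooses a new loss function in every round. For losses that are linear in a $d$-dimensional context they proved a regret bound of $\tO(\sqrt{KdT})$, and for nearly linear losses a bound of order $(Kd)^{1/3}T^{2/3}+\eps\sqrt dT$. They proposed these algorithms as the start of a wider family of methods that model the losses. They also asked about kernels, about bounds that hold with high probability, and above all whether the robustness of the stochastic reductions can be matched. The linear theory has since been extended to large action sets and unknown context distributions, and a $\sqrt T$ rate has been combined with a misspecification cost that depends on the dimension \citep{DLWZ23,LWZ23,EMOW25}. Kernel losses were treated by \citet{NOV24}. All of these methods invert a covariance operator to turn one observation into a nearly unbiased estimate of the whole loss function. Least squares over a general class provides no such estimate, and each loss function is replaced after being observed at a single point. It has therefore been unclear whether regression is of any use against adversarial losses outside linear and kernel models.

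We show that offline least squares is enough. Let $\Bf_T$ be the offset Rademacher complexity of the symmetric convex hull of the class, so that $\Bf_T/T$ is the usual bound on the squared error of least squares over this hull. Our algorithm guarantees, with high probability and against all policies at once, a regret of
\[
 \tO\bigl(\sqrt{KT\Bf_T}\bigr)+7\sqrt K\sum_{t=1}^T\eps_t ,
\]
where $\eps_t$ is the unknown distance from the loss of round $t$ to the hull. This is the form of the guarantee known for a fixed loss function, and we prove that the first term is tight up to logarithms. For linear losses, the bound is $\tO(K\sqrt{dT})+7\eps\sqrt KT$. This gives the $\eps\sqrt KT$ overhead asked for by \citet{NO20}, with a leading term larger than theirs by a factor of $\sqrt K$. For kernels whose eigenvalues decay as $i^{-c}$, the bound improves the rate $T^{\frac12+\frac1{2c}}$ of \citet{NOV24} to the optimal $T^{\frac12+\frac1{2c+2}}$. For $\ell_1$-bounded linear losses, it depends only logarithmically on the dimension. Like the algorithms of \citet{NO20} and \citet{NOV24}, ours draws unlabeled samples from the context distribution.

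The algorithm never estimates an individual loss function. It \emph{forecasts} the loss by solving a zero-sum game, and it \emph{audits} its forecasts by regressing their residuals on the class. This design draws on response-based approachability \citep{BS15}, defensive forecasting \citep{VTS05} and multicalibration \citep{HKRR18}. The main difficulty is that the residuals are observed under an exploration distribution that changes over time. We address it by applying inverse gap weighting \citep{AL99,FR20} to the \emph{cumulative} gaps of the forecasts, so that every exploration probability can only decrease. Our key lemma uses this monotonicity to show that regression audits on dyadic time intervals control the regret against every policy.

A different line of work competes with a class of policies using an oracle for cost-sensitive classification \citep{RS16,SLKS16,BH26}. There, \citet{BaH26} recently obtained near-optimal expected regret against oblivious adversaries, also with sampling access to the contexts. That result needs no model of the losses, but its oracle is NP-hard to implement already for linear classifiers \citep{GR09}. Least squares over a convex class is a convex problem. \citet{OKK26} study oracle-efficient learning against an adversary restricted to a function class, under full information. If computation is ignored, our exponents of $T$ can be obtained by running \textsc{Exp4} \citep{ACFS02} on the greedy policies of a cover of the hull, and the statistical role of the convex hull was identified by \citet{FRSS22}. Our contribution is to attain these rates through regression.

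Section~\ref{sec:prelim} states the problem and Section~\ref{sec:main} presents the algorithm and its guarantees. The proofs are in Section~\ref{sec:analysis} and the appendices, and Section~\ref{sec:disc} discusses limitations and open questions.

\paragraph{Notation.} Contexts lie in a measurable space $\X$ and have distribution $\D$. Let $\Z=\X\times[K]$. For bounded functions $u,v,w$ on $\Z$ with $w\ge0$, we write
\[
 \ip uv=\E_{X\sim\D}\sum_{a=1}^Ku(X,a)v(X,a),\qquad \|u\|_1=\ip{|u|}{1},\qquad \|u\|_w^2=\ip{wu}{u}.
\]
A stochastic policy is a function $q\ge0$ on $\Z$ with $\sum_aq(x,a)=1$ for all $x$. We identify a policy $\pi:\X\to[K]$ with the function $\ind{a=\pi(x)}$. The letter $\xi$ always denotes independent uniform signs, and $\tO$ hides factors polylogarithmic in $K$, $T$ and the inverse failure probability.

\section{Preliminaries}\label{sec:prelim}

Let $K,T\ge2$. Each round $t=1,\dots,T$ proceeds as follows.
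\begin{enumerate}
\item Based on the past, the learner selects a stochastic policy $q_t$, and the environment secretly selects a loss function $\ell_t:\Z\to[-1,1]$.
\item A context $X_t\sim\D$ is drawn independently of everything so far.
\item The learner observes $X_t$ and plays an action $A_t$ with distribution $q_t(X_t,\cdot)$.
\item The learner observes a loss $Y_t\in[-1,1]$ whose conditional mean, given everything so far, is $\ell_t(X_t,A_t)$.
\end{enumerate}
The regret is the random variable
\[
 R_T=\sup_\pi\sum_{t=1}^T\ip{q_t-\pi}{\ell_t},
\]
where the supremum ranges over all measurable policies. Since the supremum is taken in hindsight, $\E R_T$ is at least the expected regret studied by \citet{NO20}. By Azuma's inequality, the regret against a fixed policy on the realized contexts and actions is at most $R_T+O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$.

The learner models the losses by a class $\G$ of functions from $\Z$ to $[-1,1]$. We define
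\[
 \F=\operatorname{conv}(\G\cup-\G),\qquad \eps_t=\inf_{f\in\F}\,\sup_{z\in\Z}|\ell_t(z)-f(z)| .
\]
The class $\F$ is convex and symmetric and contains $0$, so $\eps_t\le1$. The learner does not know the $\eps_t$. It can draw independent samples from $\D$, and it has a \emph{least-squares oracle}: given finitely many pairs $(z_k,y_k)\in\Z\times\R$, the oracle returns a minimizer of $\sum_k(f(z_k)-y_k)^2$ over $\G$. Running time counts oracle calls, samples, evaluations of returned functions and elementary operations on real numbers. We assume that the oracle is a measurable map and that $\F$ is pointwise separable, so that the suprema below are measurable.

To define the complexity of $\F$, let $\zeta=(X,A',U)$ have independent components, with $X\sim\D$, $A'$ uniform on $[K]$, and $U$ uniform on $[0,1/K]$. For a weight function $w:\Z\to[0,1/K]$, put
\[
 f^w(\zeta)=f(X,A')\,\ind{U\le w(X,A')} .
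\]
Given $X=x$, the indicator retains action $a$ with probability $w(x,a)$, so $\E f^w(\zeta)^2=\|f\|_w^2$. With i.i.d.\ copies $\zeta_k$ of $\zeta$, define
\[
 \Bf_n=\max_{m\le n}\ \sup_w\ \E\sup_{f\in\F}\sum_{k=1}^m\Bigl(\xi_kf^w(\zeta_k)-\tfrac14f^w(\zeta_k)^2\Bigr).
\]
This is the unnormalized offset Rademacher complexity of \citet{LRS15}, maximized over ways of thinning the sample. We assume that the learner knows a number $B\ge\Bf_T$. For the running time only, we also assume that $\F$ is learnable at some polynomial rate: there are known $c_0\ge1$ and $\alpha\in(0,1]$ with $\Bf_n\le c_0n^{1-\alpha}$ for all $n$.

\section{Algorithm and main results}\label{sec:main}

Our method, \alg, is shown as Algorithm~\ref{alg:main}. In each round it produces a forecast $\hf_t\in\F$. It explores action $a$ in context $x$ with a probability $w_t(x,a)$ that decreases with the total amount by which past forecasts have ranked $a$ behind the best action. The residuals $y_t$ observed while exploring determine an \emph{audit function} $g_t^*$, defined in Section~\ref{sec:audit}, which points in the directions where the forecasts have been too high. The policy and the forecast form an approximate saddle point of the game with payoff $\ip{q-g_t}{f}$, where $g_t$ approximates $g_t^*$. As a result, the true loss of $q_t$ can exceed its forecast loss only to the extent that the audits improve.

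\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\textbf{Parameters:} $\eta>0$, $\lambda>0$, $B$.\\
\textbf{Initialization:} $S_0=0$ on $\Z$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Set $w_t=1/(K+\eta S_{t-1})$, and let $\Q_t$ be the set of stochastic policies $q$ with $q\ge w_t$.
\item Compute a bounded function $g_t$ with $\|g_t-g_t^*\|_1\le1/T$, and a number $n_t$ within $1/T$ of $\|g_t\|_1$. Set $\sigma_t=\ind{n_t>\sqrt{6K}}$.
\item Compute $q_t\in\Q_t$ and $\hf_t\in\F$ such that
\begin{equation}\label{eq:game}
 \sup_{f\in\F}\ip{q_t-g_t}{f}\le\min_{q\in\Q_t}\ip{q-g_t}{\hf_t}+\frac1T .
\end{equation}
\item Observe $X_t$, draw $A'_t$ uniformly from $[K]$ and $U_t$ uniformly from $[0,1/K]$, and let $\zeta_t=(X_t,A'_t,U_t)$. If $U_t\le w_t(X_t,A'_t)$, play $A_t=A'_t$ and record
\[
 y_t=\tfrac13\bigl(\hf_t(X_t,A_t)-Y_t-\sigma_t\sign g_t(X_t,A_t)\bigr).
\]
Otherwise, draw $A_t$ with probabilities proportional to $(q_t-w_t)(X_t,\cdot)$ and record $y_t=0$.
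\item Set $\Delta_t(x,a)=\hf_t(x,a)-\min_{a'}\hf_t(x,a')$ and $S_t=S_{t-1}+\Delta_t$.
\end{enumerate}
\end{algorithm}

Step~4 gives $A_t$ the distribution $q_t(X_t,\cdot)$ and ensures $|y_t|\le1$. Since $0\le\Delta_t\le2$, we have $1/K=w_1\ge w_2\ge\dots>0$ pointwise. The term with $\sigma_t$ penalizes large audit functions, in the spirit of the constraint reduction of \citet{CO18}. It is needed only because the misspecification is unknown.

\subsection{Auditing forecasts by regression}\label{sec:audit}

Let $L=\lfloor\log_2T\rfloor+1$. For $s\in[T]$, let $b(s)$ be the largest power of two dividing $s$, and define
\[
 I_s=\{s,\dots,s+b(s)-1\}\cap[T],\qquad w_t^j=\min\{w_t,\,2^{-j}/K\}\quad(j\in[L]).
\]
Intervals of this kind are standard in the study of adaptive regret \citep{HS09}. An \emph{audit} is a pair $i=(s,j)\in[T]\times[L]$, and it is \emph{active} in the rounds $t\in I_s$. We write $f^i$ for $f^w$ with $w=w_s^j$, a weight function that is known at the start of round $s$. The \emph{score} of the audit is
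\[
 Z_i=\sup_{f\in\F}\sum_{t\in I_s}\Bigl(y_tf^i(\zeta_t)-\tfrac12f^i(\zeta_t)^2\Bigr)\ge0 .
\]
Thus $2Z_i$ is the reduction in squared error achieved by a least-squares fit to the retained residuals.

To keep the scores small, we predict them by random playout \citep{RSS12}. For $t\in I_s$, let
\begin{equation}\label{eq:V}
 V_{t,i}=\E'\sup_{f\in\F}\Biggl[\sum_{\tau\in I_s,\,\tau\le t}\Bigl(y_\tau f^i(\zeta_\tau)-\tfrac12f^i(\zeta_\tau)^2\Bigr)
 +\sum_{\tau\in I_s,\,\tau>t}\Bigl(\xi_\tau f^i(\zeta'_\tau)-\tfrac14f^i(\zeta'_\tau)^2\Bigr)\Biggr],
\end{equation}
where $\E'$ averages only over the signs and over fresh copies $\zeta'_\tau$ of $\zeta$. Set $V_{t,i}=B$ for $t<s$ and $V_{t,i}=Z_i$ for $t>\max I_s$. For an active audit, let $V_{t,i}(\zeta,y)$ be the value of \eqref{eq:V} with $(\zeta,y)$ in place of $(\zeta_t,y_t)$. For $z\in\Z$, we abbreviate $V_{t,i}((z,0),y)$ to $V_{t,i}(z,y)$. With $\kappa=1/18$, the potential and the audit function are
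\begin{equation}\label{eq:g}
 \Phi_t=\sum_ie^{\kappa V_{t,i}},\qquad
 g_t^*(z)=\frac\lambda6\sum_{i=(s,j):\,t\in I_s}w_t^j(z)\,\frac{e^{\kappa V_{t,i}(z,1)}-e^{\kappa V_{t,i}(z,-1)}}{\Phi_{t-1}} .
\end{equation}
The function $g_t^*$ is determined by the first $t-1$ rounds. This completes the description of the algorithm, and we can state our main result.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\Lambda=B+\log(3TL/\delta)$. Set $\eta=\frac1{200}\sqrt{K/(LT\Lambda)}$ and $\lambda=3456\,\eta L^2T$. Then \alg{} has an implementation whose running time is polynomial in $c_0$, $K$, $T$ and $\log(1/\delta)$, with degree depending only on $\alpha$, such that against any adaptive environment, with probability at least $1-\delta$,
\[
 R_T\le750\sqrt{KT\Lambda L^3}+7\sqrt K\sum_{t=1}^T\eps_t .
\]
\end{theorem}

We have not tried to optimize the constants or the running time.

\subsection{Rates for specific classes and their optimality}

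The following lower bound applies already to a loss function that does not change, and it places no computational restriction on the learner.

\begin{theorem}\label{thm:lower}
Let $\D$ be uniform on $m$ contexts and let $\gamma\in(0,1]$. Suppose that for every policy $\pi$, some function in $\F$ equals $-\gamma\ind{a=\pi(x)}$ on these contexts. Then for every learner there is an $f\in\F$ such that, with $\ell_t=f$ and $Y_t\in\{-1,1\}$ for all $t$,
\[
 \E R_T\ge\tfrac1{12}\min\bigl\{\gamma T,\sqrt{mKT}\bigr\}.
\]
\end{theorem}

As in \citet{NO20}, a natural model gives each action its own function from a class $\Hc$ on $\X$. We write $\Hc^K=\{f:f(\cdot,a)\in\Hc\text{ for all }a\}$.

\begin{corollary}\label{cor:rates}
Let $\G=\Hc^K$, where $\Hc$ is a convex symmetric class of functions from $\X$ to $[-1,1]$. For a suitable $B$, the regret of \alg{} is, with high probability, at most $7\sqrt K\sum_t\eps_t$ plus
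\begin{enumerate}
\item[(a)] $\tO(K\sqrt{dT})$, if $\Hc$ lies in a linear space of dimension $d$;
\item[(b)] $\tO(KT^{\frac12+\frac1{2c+2}})$, if $\Hc$ is the unit ball of the reproducing kernel Hilbert space of a kernel that is bounded by $1$ and has eigenvalues $\mu_i=O(i^{-c})$ in $L_2(\D)$, where $c>1$;
\item[(c)] $\tO((KT)^{3/4}\log^{1/4}(2d))$, if $\X\subseteq[-1,1]^d$ and $\Hc=\{x\mapsto\theta^{\mathsf T}x:\sum_k|\theta_k|\le1\}$;
\item[(d)] $\tO(KT^{\frac{p+1}{p+2}})$, if the fat-shattering dimension of $\Hc$ at scale $\gamma$ is $\Theta(\gamma^{-p})$ as $\gamma\to0$, where $0<p\le2$.
\end{enumerate}
The exponent of $T$ is optimal in the worst case over the instances in (b), and over the instances in (c) with $d\le2\sqrt T$. It is optimal for every class in (d), in the worst case over $\D$. Furthermore, whenever $mK\le T$, there are a class $\G$ and a distribution $\D$ with $\Bf_T\le2m\log(2K)$ on which every learner has worst-case expected regret at least $\sqrt{mKT}/12$.
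\end{corollary}

The last statement shows that the joint dependence of Theorem~\ref{thm:main} on $K$, $T$ and $B$ is tight up to logarithms. The corollary is proved in Appendix~\ref{app:rates}. In part (b) the kernel acts on the contexts. The larger exponent $\frac12+\frac1{2c}$ is optimal in the different problem where the kernel acts on a large set of actions \citep{ZQSJ26}.

\section{Analysis}\label{sec:analysis}

We begin with two deterministic lemmas. The first bounds the regret by the amount by which the forecasts overestimate the loss of the comparator. The second bounds this amount in terms of the audits. Section~\ref{sec:proof-main} then shows that the audit scores are controlled with high probability.

Fix functions $f_t\in\F$ with $|\ell_t-f_t|\le\eps_t\le1$. If the infimum defining $\eps_t$ is not attained, we enlarge $\eps_t$ slightly and pass to the limit at the end. None of the events used below depends on this choice. Define
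\[
 \rho_t=\hf_t-\ell_t-\sigma_t\sign g_t ,
\]
so that $|\rho_t|\le3$ and
\begin{equation}\label{eq:split}
 \hf_t-f_t=\rho_t+\sigma_t\sign g_t+(\ell_t-f_t).
\end{equation}

\begin{lemma}\label{lem:decomp}
Suppose that $\eta\le K/2$ and that Steps~2 and~3 meet their accuracy requirements in every round. Then every policy $\pi$ satisfies
\[
 \sum_{t=1}^T\ip{q_t-\pi}{\ell_t}\le\sum_{t=1}^T\ip\pi{\hf_t-f_t-\Delta_t}-\sum_{t=1}^T\ip{g_t^*}{\rho_t}+\frac{KL}\eta+5+\sum_{t=1}^T\bigl(2\eps_t+\sqrt{6K}(\eps_t-\sigma_t)\bigr).
\]
\end{lemma}

\begin{proof}
The minimizer of $\ip q{\hf_t}$ over $\Q_t$ puts all mass beyond $w_t$ on an action with the smallest forecast. Since $(\hf_t-\Delta_t)(x,a)$ does not depend on $a$, the minimum equals $\ip\pi{\hf_t-\Delta_t}+\ip{w_t}{\Delta_t}$. Taking $f=f_t$ in \eqref{eq:game} therefore gives
\[
 \ip{q_t-\pi}{f_t}\le\ip\pi{\hf_t-f_t-\Delta_t}+\ip{w_t}{\Delta_t}-\ip{g_t}{\hf_t-f_t}+1/T .
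\]
By \eqref{eq:split},
\[
 \ip{g_t}{\hf_t-f_t}\ge\ip{g_t}{\rho_t}+(\sigma_t-\eps_t)\|g_t\|_1\ge\ip{g_t^*}{\rho_t}+(\sigma_t-\eps_t)\sqrt{6K}-4/T .
\]
The last step uses $|\rho_t|\le3$ and a distinction of two cases. If $\sigma_t=1$, then $\sigma_t-\eps_t\in[0,1]$ and $\|g_t\|_1\ge\sqrt{6K}-1/T$. If $\sigma_t=0$, then $\sigma_t-\eps_t\in[-1,0]$ and $\|g_t\|_1\le\sqrt{6K}+1/T$. We also have $\ip{q_t-\pi}{\ell_t-f_t}\le2\eps_t$.

It remains to bound the cost of exploration. At every point of $\Z$, the number $u_t=\eta w_t\Delta_t$ lies in $[0,1]$ and satisfies $1+u_t=w_t/w_{t+1}$. Since $u\le\log_2(1+u)$ on $[0,1]$,
\[
 \sum_tu_t\le\log_2(w_1/w_{T+1})\le\log_2(1+T)\le L .
\]
Hence $\sum_t\ip{w_t}{\Delta_t}\le KL/\eta$, and summing over the rounds proves the claim.
\end{proof}

The next lemma is the heart of the analysis. The audits test the residuals only against functions in $\F$, whereas the comparator $\pi$ is arbitrary. We bridge this gap by finding multiples $e_t$ of functions in $\F$ such that $w_t^je_t$ and $\pi$ have nearly the same inner product with every member of $\F$. For a single weight function this is a boosting argument in the style of \citet{TTV09}. Because our weights decrease, one budget of boosting steps suffices for all $T$ rounds. The budget is large when $\pi$ is rarely explored, but then $\pi$ has accumulated large gaps, which pay for it. A similar negative term is used by \citet{ALNS17}.

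\begin{lemma}\label{lem:key}
Let $\eta\le K/2$. Suppose that $\Gamma\ge0$ is such that, for all audits $(s,j)$ and all $f\in\F$,
\begin{equation}\label{eq:pass}
 \sum_{t\in I_s}\ip{w_t^jf}{\rho_t}\le3\Gamma+\tfrac92|I_s|\,\|f\|^2_{w_s^j}.
\end{equation}
Then every policy $\pi$ satisfies
\[
 \sum_{t=1}^T\ip\pi{\hf_t-f_t-\Delta_t}\le\frac K\eta+192\,\eta L^2T\,\Gamma+\sqrt{6K}\sum_{t=1}^T(\eps_t+\sigma_t).
\]
\end{lemma}

\begin{proof}
\emph{Choosing the weights.} Let
\[
 J=\ip\pi{1/w_{T+1}}=K+\eta\sum_t\ip\pi{\Delta_t}.
\]
Since $K\le J\le K(1+T)\le2^LK$, there is a $j\in[L]$ such that $M=2^jK$ satisfies $J\le M\le2J$. Put $v_t=w_t^j=\min\{w_t,1/M\}$. These weights are nonincreasing in $t$, and
\[
 \ip{v_t}1\le K/M\le1,\qquad\ip\pi{1/v_t}\le J+M\le2M .
\]

\emph{Representing the comparator.} Let $r=M/(32\eta LT)$, and for a bounded function $e$ on $\Z$ define
\[
 \Psi_t(e)=2\ip\pi e-\|e\|_{v_t}^2 .
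\]
This quantity is nondecreasing in $t$. Maximizing pointwise gives $\Psi_t(e)\le\ip\pi{1/v_t}\le2M$. Set $e_0=0$, and obtain $e_t$ from $e=e_{t-1}$ as follows: while some $f\in\F$ has $\ip{\pi-v_te}f>r$, replace $e$ by $e+rf$. Each such step increases $\Psi_t$ by
\[
 2r\ip{\pi-v_te}f-r^2\|f\|_{v_t}^2\ge r^2 ,
\]
so the procedure stops. By the symmetry of $\F$, its output satisfies
\begin{equation}\label{eq:rep}
 |\ip{\pi-v_te_t}f|\le r\qquad\text{for all }f\in\F .
\end{equation}
Let $P_0=0$ and $P_t=\Psi_t(e_t)$. Then $0=P_0\le P_1\le\dots\le P_T\le2M$.

Consider $0\le u<t$, and suppose that $n$ steps are taken in rounds $u+1,\dots,t$. Then $nr^2\le P_t-P_u$, and $e_t-e_u\in nr\F$ by convexity. Expanding $\Psi_t$ around $e_t$ and using $\Psi_t(e_u)\ge P_u$ and \eqref{eq:rep}, we get
\[
 \|e_t-e_u\|_{v_t}^2=\Psi_t(e_t)-\Psi_t(e_u)-2\ip{\pi-v_te_t}{e_t-e_u}\le P_t-P_u+2nr^2 .
\]
Since $\F$ is convex and contains $0$, we conclude that
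\begin{equation}\label{eq:inc}
 e_t-e_u\in\frac{P_t-P_u}r\,\F,\qquad\|e_t-e_u\|^2_{v_t}\le3(P_t-P_u).
\end{equation}
With $u=0$, the Cauchy--Schwarz inequality gives
\[
 \|v_te_t\|_1\le\sqrt{\ip{v_t}1}\,\|e_t\|_{v_t}\le\sqrt{(K/M)\cdot6M}=\sqrt{6K}.
\]
Applying \eqref{eq:rep} to $\hf_t$ and $f_t$, and then using \eqref{eq:split}, we obtain
\begin{equation}\label{eq:transfer}
 \ip\pi{\hf_t-f_t}\le\ip{v_te_t}{\rho_t}+\sqrt{6K}(\eps_t+\sigma_t)+2r .
\end{equation}

\emph{Decomposing the path.} For $s\in[T]$, let $a_s=(P_s-P_{s-b(s)})/r\ge0$. By \eqref{eq:inc}, there is an $h_s\in\F$ with
\[
 e_s-e_{s-b(s)}=a_sh_s,\qquad a_s\|h_s\|^2_{v_s}\le3r .
\]
The indices $s$ with $t\in I_s$ are exactly $t$ and the positive integers obtained from it by repeatedly deleting the lowest nonzero binary digit, which is the map $s\mapsto s-b(s)$. The corresponding increments telescope, so $e_t=\sum_{s:\,t\in I_s}a_sh_s$. For each of the $L$ possible values of $b(s)$, the sets $I_s$ are disjoint, and so are the intervals $(s-b(s),s]$. Hence $\sum_s|I_s|\le LT$ and $\sum_sa_s\le2LM/r$. Now \eqref{eq:pass} gives
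\[
 \sum_t\ip{v_te_t}{\rho_t}=\sum_sa_s\sum_{t\in I_s}\ip{v_th_s}{\rho_t}\le\frac{6LM\Gamma}r+\frac{27}2rLT .
\]
The first term on the right equals $192\eta L^2T\Gamma$. When we sum \eqref{eq:transfer} over $t$, the terms proportional to $r$ add up to at most
\[
 16rLT=\frac M{2\eta}\le\frac J\eta=\frac K\eta+\sum_t\ip\pi{\Delta_t}.
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $\E_t$ denote expectation conditional on everything determined before $X_t$ is drawn, including $\ell_t$ and the computations in Steps~1--3. Consider an audit $i=(s,j)$ that is active in round $t$. The residual $y_t$ vanishes unless $U_t\le w_t(X_t,A'_t)$, and monotonicity gives $\min\{w_t,w_s^j\}=w_t^j$. Therefore every bounded function $f$ determined before $X_t$ satisfies
\begin{equation}\label{eq:mean}
 \E_t\bigl[y_tf^i(\zeta_t)\bigr]=\tfrac13\ip{w_t^jf}{\rho_t},\qquad\E_t\bigl[f^i(\zeta_t)^2\bigr]=\|f\|^2_{w_s^j}.
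\end{equation}
The three lemmas in this subsection hold whether or not Steps~2 and~3 meet their accuracy requirements.

The past terms in \eqref{eq:V} carry a larger quadratic penalty than the future terms. The difference pays for the fluctuations of $V_{t,i}$, as the following lemma shows. Its proof is in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
If audit $i$ is active in round $t$, then $\E_{\zeta,\xi}\,e^{\kappa V_{t,i}(\zeta,\xi)}\le e^{\kappa V_{t-1,i}}$. Moreover, for every fixed weight function $w$ and every $n\le T$,
\begin{equation}\label{eq:mgf}
 \E\exp\Bigl(\kappa\sup_{f\in\F}\sum_{k=1}^n\bigl(\xi_kf^w(\zeta_k)-\tfrac12f^w(\zeta_k)^2\bigr)\Bigr)\le e^{\kappa B}.
\end{equation}
\end{lemma}

We use it to show that a large score is compensated by the negative term in Lemma~\ref{lem:decomp}.

\begin{lemma}\label{lem:pot}
With probability at least $1-\delta/3$,
\[
 \max_iZ_i\le B+18\log\frac{3TL}\delta+\frac{18}\lambda\sum_{t=1}^T\ip{g_t^*}{\rho_t}.
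\]
\end{lemma}

\begin{proof}
Let $i=(s,j)$ be active in round $t$. The map $y\mapsto V_{t,i}(\zeta_t,y)$ is convex, and hence so is its exponential. Bounding the latter by its chord on $[-1,1]$ gives
\[
 e^{\kappa V_{t,i}}\le\frac{e^{\kappa V_{t,i}(\zeta_t,1)}+e^{\kappa V_{t,i}(\zeta_t,-1)}}2+y_t\,\frac{e^{\kappa V_{t,i}(\zeta_t,1)}-e^{\kappa V_{t,i}(\zeta_t,-1)}}2 .
\]
The coefficient of $y_t$ is zero if $U_t>w_s^j(X_t,A'_t)$, and otherwise it is unchanged by setting $U_t=0$. Lemma~\ref{lem:step} and \eqref{eq:mean} thus yield
\[
 \E_te^{\kappa V_{t,i}}\le e^{\kappa V_{t-1,i}}+\tfrac16\bigl\langle w_t^j\bigl(e^{\kappa V_{t,i}(\cdot,1)}-e^{\kappa V_{t,i}(\cdot,-1)}\bigr),\rho_t\bigr\rangle .
\]
Inactive audits have $V_{t,i}=V_{t-1,i}$. Summing over all audits and recalling \eqref{eq:g},
\[
 \E_t\Phi_t\le\Phi_{t-1}\bigl(1+\ip{g_t^*}{\rho_t}/\lambda\bigr)\le\Phi_{t-1}\exp\bigl(\ip{g_t^*}{\rho_t}/\lambda\bigr).
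\]
It follows that $\Phi_T\exp(-\sum_t\ip{g_t^*}{\rho_t}/\lambda)$ has expectation at most $\Phi_0=TLe^{\kappa B}$. Since $\Phi_T\ge\exp(\kappa\max_iZ_i)$, Markov's inequality proves the claim.
\end{proof}

The last ingredient passes from the observed scores to the expectations in \eqref{eq:pass}. It is proved in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta/3$, condition \eqref{eq:pass} holds for all audits and all $f\in\F$ with
$\Gamma=\max_iZ_i+18B+324\log(3TL/\delta)$.
\end{lemma}

Appendix~\ref{app:impl} implements Steps~2 and~3 in polynomial time so that all their accuracy requirements hold with probability at least $1-\delta/3$. Suppose that they hold, together with the events of Lemmas~\ref{lem:pot} and~\ref{lem:dev}. Since $\lambda/18=192\eta L^2T$,
\[
 192\,\eta L^2T\,\Gamma\le\sum_t\ip{g_t^*}{\rho_t}+192\cdot342\,\eta L^2T\Lambda .
\]
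Our choice of $\eta$ is at most $K/2$, so we may combine Lemmas~\ref{lem:decomp} and~\ref{lem:key}. The terms involving $g_t^*$ cancel, and so do those involving $\sigma_t$. What remains is
\[
 R_T\le\frac{2KL}\eta+65664\,\eta L^2T\Lambda+5+\bigl(2+2\sqrt{6K}\bigr)\sum_t\eps_t .
\]
The first two terms add up to less than $729\sqrt{KT\Lambda L^3}$, and $2+2\sqrt{6K}\le7\sqrt K$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply the argument of \citet{ACFS02} in each context. Since $\F$ is convex and contains $0$, the hypothesis also holds with $\gamma$ replaced by $\gamma'=\frac13\min\{\gamma,\sqrt{mK/T}\}$. Draw $\pi$ uniformly from the policies on the $m$ contexts, and let the loss be $-\gamma'\ind{a=\pi(x)}$.

Fix a context $x$ and the values of $\pi$ at all other contexts. Let $\mathbb P_a$ be the law of the interaction when $\pi(x)=a$, and let $\mathbb P_0$ be its law when all losses at $x$ have mean zero. Let $N_a$ count the rounds with $(X_t,A_t)=(x,a)$. The chain rule for relative entropy gives
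\[
 \mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-\gamma'^2)\,\E_{\mathbb P_0}N_a\le\gamma'^2\,\E_{\mathbb P_0}N_a ,
\]
and $\sum_a\E_{\mathbb P_0}N_a=T/m$. By the inequalities of Pinsker and Jensen, for every $t$,
\[
 \frac1K\sum_a\E_{\mathbb P_a}q_t(x,a)\le\frac1K+\sqrt{\frac{\gamma'^2T}{2mK}}\le\frac12+\frac1{\sqrt{18}}\le\frac34 .
\]
Averaged over $\pi$, the expected regret against $\pi$ is therefore at least $\gamma'T/4$. \qed

\section{Discussion}\label{sec:disc}

For convex symmetric models and contexts that can be sampled, our results show that adversarial losses can be handled with the same oracle as a fixed loss function, and with a regret bound of the same form. Appendix~\ref{app:impl} uses the oracle only for approximate linear optimization on a finite sample. For kernel balls and $\ell_1$ balls this problem has a closed-form solution, so the algorithm runs in polynomial time without any oracle.

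The passage to the convex hull has a real cost. A finite class satisfies $\Bf_T\le\sqrt{2T\log(2|\G|)}$, so Theorem~\ref{thm:main} gives a regret of $\tO(\sqrt K\,T^{3/4}\log^{1/4}(2|\G|))$. With a fixed loss function the rate would be $\sqrt{KT\log|\G|}$. The exponent $3/4$ is nevertheless optimal: Appendix~\ref{app:rates} shows that it is forced by a class of $O(T)$ functions with two actions and noiseless observations.

Several questions remain open. The most important is whether sampling access to $\D$ can be removed, as it has been for linear losses \citep{LWZ23,EMOW25}. We use many more than $T$ unlabeled contexts, both for the playouts and to solve the game. Second, although Theorem~\ref{thm:main} is tight in the worst case over classes, its dependence on $K$ need not be optimal for a given class. In particular, it falls short of the full bound $\sqrt{KdT}+\eps\sqrt{\min\{K,d\}}\,T$ suggested by \citet{NO20} for linear losses. Third, we do not obtain optimal rates for classes with entropy exponent $p>2$. Finally, the degree of our polynomial running time is large, and it would be valuable to have an algorithm that solves only a few regression problems per round.

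\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

We first prove a deterministic inequality. Let $\mathcal T\subset\R\times[-1,1]$ be nonempty and compact, and let $(u_0,v_0)\in\mathcal T$ have the largest first coordinate. Define
\[
 \psi_\pm=\max_{(u,v)\in\mathcal T}\bigl(u\pm v-\tfrac12v^2\bigr)-u_0,\qquad
 \chi_\pm=\max_{(u,v)\in\mathcal T}\bigl(u\pm v-\tfrac14v^2\bigr)-u_0 .
\]
We claim that
\begin{equation}\label{eq:det}
 \sum_\pm\bigl(\psi_\pm+\kappa\psi_\pm^2\bigr)\le\chi_++\chi_- .
\end{equation}
Let $(u_\pm,v_\pm)$ attain the maximum defining $\psi_\pm$. Since $u_\pm\le u_0$,
\[
 \pm v_0-\tfrac12v_0^2\le\psi_\pm\le\pm v_\pm-\tfrac12v_\pm^2 .
\]
On $[-1,1]$, the function $v-v^2/2$ is strictly increasing and $-v-v^2/2$ is strictly decreasing. Hence $v_-\le v_0\le v_+$. With $\bar v=\max\{|v_+|,|v_-|\}$, we get $|v_0|\le\bar v$ and therefore $|\psi_\pm|\le\frac32\bar v$. Consequently $\kappa(\psi_+^2+\psi_-^2)\le\bar v^2/4$. Evaluating the objective of $\chi_\pm$ at $(u_\pm,v_\pm)$ gives $\chi_\pm\ge\psi_\pm+v_\pm^2/4$, which proves \eqref{eq:det}.

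Now fix $\zeta$ and the playout for the rounds after $t$. Let $u(f)$ be the sum of all terms in \eqref{eq:V} with $\tau\ne t$, and let $\mathcal T$ be the closure of $\{(u(f),f^i(\zeta)):f\in\F\}$. Denote averages over the playout by bars. Then $\bar u_0$ does not depend on $\zeta$, and
\[
 V_{t,i}(\zeta,\pm1)=\bar u_0+\bar\psi_\pm(\zeta),\qquad\bar u_0+\E_{\zeta,\xi}\,\bar\chi_\xi(\zeta)\le V_{t-1,i}.
\]
The second relation is an equality for $t>s$. For $t=s$ it follows from $B\ge\Bf_T$. By Jensen's inequality, \eqref{eq:det} also holds for the averaged quantities. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
 \E_{\zeta,\xi}\,e^{\kappa V_{t,i}(\zeta,\xi)}
 \le e^{\kappa\bar u_0}\bigl(1+\kappa\,\E_{\zeta,\xi}[\bar\psi_\xi+\kappa\bar\psi_\xi^2]\bigr)
 \le e^{\kappa\bar u_0}\bigl(1+\kappa\,\E_{\zeta,\xi}\,\bar\chi_\xi\bigr)\le e^{\kappa V_{t-1,i}} .
\]
This argument applies to any weight function, any interval of length at most $T$, and any past values $(\zeta_\tau,y_\tau)$. Iterating it over an interval of length $n$, with independent signs as the residuals, gives \eqref{eq:mgf}. \qed

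\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

We use sequential symmetrization as in \citet{RST11}, and the following one-step contraction inequality \citep[proof of Theorem~4.12]{LT91}. If $G$ is convex and nondecreasing, $\mathcal T\subset\R\times[-1,1]$ is bounded, and $\varphi$ is $c$-Lipschitz on $[-1,1]$ with $\varphi(0)=0$, then
\begin{equation}\label{eq:contract}
 \E_\xi\,G\Bigl(\sup_{(u,v)\in\mathcal T}\bigl(u+\xi\varphi(v)\bigr)\Bigr)\le\E_\xi\,G\Bigl(\sup_{(u,v)\in\mathcal T}(u+c\,\xi v)\Bigr).
\end{equation}

Fix an audit $i=(s,j)$ and condition on the first $s-1$ rounds, which fixes $w_s^j$. Define
\[
 D=\sup_{f\in\F}\sum_{t\in I_s}\Bigl(\E_t\bigl[y_tf^i(\zeta_t)-\tfrac32f^i(\zeta_t)^2\bigr]-y_tf^i(\zeta_t)+\tfrac12f^i(\zeta_t)^2\Bigr).
\]
By \eqref{eq:mean}, this audit satisfies \eqref{eq:pass} for all $f\in\F$ whenever $\Gamma\ge Z_i+D$. We will show that $\E e^{\kappa D/18}\le e^{\kappa B}$. Markov's inequality then gives $D\le18B+324\log(3TL/\delta)$ with probability at least $1-\delta/(3TL)$, and a union bound over the $TL$ audits proves the lemma.

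Generate each round $t\in I_s$ as follows. After Step~3, draw two conditionally independent copies of the rest of the round, with outcomes $(\zeta_t^+,y_t^+)$ and $(\zeta_t^-,y_t^-)$. Then draw a fresh sign $\xi_t$, continue the interaction with the copy it selects, and discard the other. This does not change the law of the interaction. Given the entire interaction, the discarded copy in round $t$ has the law used by $\E_t$. Hence $D$ is at most the conditional expectation of the variable $D'$ obtained by replacing each $\E_t[\cdot]$ with its integrand evaluated on the discarded copy.

Let $\varphi_t^\pm(v)=y_t^\pm v-v^2$ and $v_t^\pm=f^i(\zeta_t^\pm)$. The summand of $D'$ in round $t$ is
\[
 \xi_t\bigl(\varphi_t^-(v_t^-)-\varphi_t^+(v_t^+)\bigr)-\tfrac12(v_t^+)^2-\tfrac12(v_t^-)^2 .
\]
Thus $D'\le D^++D^-$, where
\[
 D^\pm=\sup_{f\in\F}\sum_{t\in I_s}\bigl(\mp\xi_t\varphi_t^\pm(v_t^\pm)-\tfrac12(v_t^\pm)^2\bigr).
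\]

Consider $D^+$. Each $-\varphi_t^+$ is $3$-Lipschitz on $[-1,1]$ and vanishes at $0$. We apply \eqref{eq:contract} with $G(x)=e^{\kappa x/9}$ to one round at a time, from the last to the first. When round $t$ is treated, the later terms depend only on $(\xi_\tau,\zeta_\tau^+)_{\tau>t}$, and these variables are independent of everything up to and including $\xi_t$. So $\xi_t$ is independent of all other variables in the expression, and \eqref{eq:contract} applies conditionally on them. The result is
\[
 \E e^{\kappa D^+/9}\le\E\exp\Bigl(\frac\kappa9\sup_{f\in\F}\sum_{t\in I_s}\bigl(3\xi_tv_t^+-\tfrac12(v_t^+)^2\bigr)\Bigr)\le e^{\kappa B}.
\]
The last step uses \eqref{eq:mgf}, the identity $3\xi v-\frac12v^2=9\bigl(\xi\frac v3-\frac12(\frac v3)^2\bigr)$, and the fact that $f/3\in\F$. The same bound holds for $D^-$. By Jensen's inequality and the convexity of the exponential,
\[
 \E e^{\kappa D/18}\le\E e^{\kappa(D^++D^-)/18}\le\tfrac12\E e^{\kappa D^+/9}+\tfrac12\E e^{\kappa D^-/9}\le e^{\kappa B}.
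\]
This completes the proof. \qed

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\paragraph{Upper bounds.} Here $\F=\Hc^K$, so the supremum defining $\Bf_T$ splits into $K$ terms, one for each action. Given the retained contexts $x_1,\dots,x_n$ for an action, the corresponding term is
\[
 W=\E_\xi\sup_{h\in\Hc}\sum_{k=1}^n\bigl(\xi_kh(x_k)-\tfrac14h(x_k)^2\bigr),
\]
where $n\le T$ and $\E n\le T/K$. The bounds below hold for every $T$, so they also verify the growth condition on $\Bf_n$.

(a) Let $\Pi$ be the orthogonal projection onto the span of the vectors $(h(x_k))_k$. Maximizing over this span gives $W\le\E\|\Pi\xi\|_2^2\le d$. Hence $\Bf_T\le Kd$.

(b) Let $\phi$ be the feature map and $C=\sum_k\phi(x_k)\otimes\phi(x_k)$. For any $\theta>0$, adding the nonnegative term $\frac\theta4(1-\|h\|^2)$ and maximizing over the whole Hilbert space gives $W\le\theta/4+\operatorname{tr}(C(C+\theta I)^{-1})$. The trace is concave and monotone in $C$, and $\E C\preceq T\,\E[\phi(X)\otimes\phi(X)]$. Therefore
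\[
 \E W\le\frac\theta4+\sum_i\min\{1,T\mu_i/\theta\}.
\]
Choosing $\theta=T^{1/(c+1)}$ gives $\Bf_T=O(KT^{1/(c+1)})$.

(c) Dropping the quadratic term leaves a maximum of $2d$ Rademacher sums, so $W\le\sqrt{2n\log(2d)}$. Hence $\Bf_T\le\sqrt{2KT\log(2d)}$.

(d) Let $N(u)$ be the covering number of $\Hc$ at radius $u$ in the empirical $L_2$ norm. \citet[Theorem~1]{MV03} show that $\log N(u)\le C\,\mathrm{fat}_{c'u}(\Hc)\log(2/u)$ for $0<u<1$, with universal constants $C$ and $c'$. Chaining for offset processes \citep{LRS15} gives, for $0<\beta\le\gamma$,
\[
 W=O\Bigl(\log N(\gamma)+n\gamma^2+n\beta+\sqrt n\int_\beta^\gamma\sqrt{\log N(u)}\,du\Bigr).
\]
With $\gamma=T^{-1/(p+2)}$ and $\beta=1/T$, this yields $\Bf_T=\tO(KT^{p/(p+2)})$ for $p\le2$.

In each case, Theorem~\ref{thm:main} gives the stated regret.

\paragraph{Lower bounds.} Suppose that the restriction of $\Hc$ to some $m$ contexts contains the cube $[-\gamma,\gamma]^m$. Then Theorem~\ref{thm:lower} gives a lower bound of order $\min\{\gamma T,\sqrt{mT}\}$.

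For (b), take $m=\lceil T^{1/(c+1)}\rceil$ equally likely contexts and the kernel $m^{1-c}\ind{x=x'}$. Its nonzero eigenvalues are $\mu_i=m^{-c}\le i^{-c}$ for $i\le m$. Its unit ball is $\{h:\sum_xh(x)^2\le m^{1-c}\}$, which contains the cube with $\gamma=m^{-c/2}$. The resulting bound is $\Omega(T^{\frac12+\frac1{2c+2}})$.

For (c), let $m=d$ be a power of two in $[\sqrt T,2\sqrt T]$, and let the contexts be the rows of an $m\times m$ Hadamard matrix $H$. For $v\in[-m^{-1/2},m^{-1/2}]^m$, the solution of $H\theta=v$ satisfies $\sum_k|\theta_k|\le\sqrt m\|\theta\|_2=\|v\|_2\le1$. The resulting bound is $\Omega(T^{3/4})$.

This instance also proves the claim about finite classes in Section~\ref{sec:disc}. For $K=2$, every $f\in\Hc^2$ is a mixture of the $4m^2\le16T$ functions that assign a signed coordinate to each action. An environment that draws $\ell_t$ independently from this mixture and adds no noise produces observations in $\{-1,1\}$ with mean $f$. The expected regret against any fixed policy is therefore the same as in Theorem~\ref{thm:lower}.

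For (d), take $\gamma=T^{-1/(p+2)}$ and $m=\Theta(\gamma^{-p})$ contexts that are $\gamma$-shattered. This means that there are levels $s_k$ such that, for each sign vector $\omega$, some $h_\omega\in\Hc$ satisfies $\omega_k(h_\omega(x_k)-s_k)\ge\gamma$ for all $k$. The functions $h'_\omega=(h_\omega-h_{-\omega})/2$ lie in $\Hc$ and satisfy $\omega_kh'_\omega(x_k)\ge\gamma$. The support function of their convex hull on these contexts thus dominates that of $[-\gamma,\gamma]^m$, so the hull contains the cube. The resulting bound is $\Omega(T^{(p+1)/(p+2)})$.

For the final statement, take $m$ equally likely contexts and $\gamma=\sqrt{mK/T}$, and let $\G$ consist of the functions $-\gamma\ind{a=\pi(x)}$. Theorem~\ref{thm:lower} gives the lower bound $\sqrt{mKT}/12$. Every $f\in\F$ has $\sum_a|f(x,a)|\le\gamma$ for each $x$. So the expectation defining $\Bf_T$ is at most $\gamma\sum_x\E\max_a|\Xi_{x,a}|$, where $\Xi_{x,a}$ is the sum of the signs of the retained samples at $(x,a)$. This is a sum of independent centered variables in $[-1,1]$ with total variance at most $T/(mK)=\gamma^{-2}$. Bernstein's maximal inequality gives
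\[
 \E\max_a|\Xi_{x,a}|\le\gamma^{-1}\sqrt{2\log(2K)}+\tfrac13\log(2K),
\]
and hence $\Bf_T\le2m\log(2K)$. \qed

\section{Efficient implementation of \alg}\label{app:impl}

In this appendix, ``polynomial'' means polynomial in $c_0$, $K$, $T$ and $\log(1/\delta)$, with degree depending only on $\alpha$. We make polynomially many randomized estimates, each from fresh samples and each with an exponential tail bound. Polynomial sample sizes therefore make all of them succeed with probability at least $1-\delta/3$. Even if some fail, the outputs satisfy $q_t\in\Q_t$ and $\hf_t\in\F$, and $g_t$ is bounded.

Each forecast will be stored as an average of polynomially many oracle outputs or their negatives. The functions $S_t$, $w_t$ and $w_t^j$ can then be evaluated at any point in polynomial time.

\paragraph{Optimizing over $\F$ on a sample.} Suppose that we wish to maximize $\sum_{k=1}^nc_kf(z_k)$ over $\F$. Call the oracle with labels $\pm Rc_k$ for a large $R>0$, and let $f_\pm$ be its outputs. Then $f_\pm$ maximizes $\pm\sum_kc_kf(z_k)-\frac1{2R}\sum_kf(z_k)^2$ over $\G$. The better of $f_+$ and $-f_-$ is therefore optimal over $\F$ up to an error of $n/(2R)$.

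Each objective in \eqref{eq:V} is a concave function of a vector $(f(z_k))_k\in[-1,1]^n$ with $n\le T$, and its gradient is $1$-Lipschitz. For such objectives, $k$ iterations of the Frank--Wolfe method, with linear problems solved to accuracy $n/(k+2)$, have error $O(n/k)$ \citep[Theorem~1]{J13}. So each supremum in \eqref{eq:V} can be computed to any inverse polynomial accuracy in polynomial time.

\paragraph{Step 2.} At the start of the round, draw and store $N$ playouts for each expectation $\E'$ appearing in \eqref{eq:g}. The same playouts are used for every $z$. Replace each expectation by the average over its playouts, and each supremum by its Frank--Wolfe approximation. Changing one term of \eqref{eq:V} shows that $V_{t,i}(z,\pm1)\le V_{t-1,i}+3$, so every true ratio $e^{\kappa V_{t,i}(z,\pm1)}/\Phi_{t-1}$ is at most $2$. We truncate the estimated ratios at $2$ and let $g_t$ be the resulting function. It can be evaluated anywhere in polynomial time. Since at most $L^2$ audits are active, $|g_t|\le\lambda L^2/K$.

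Let $\nu$ be the largest of the absolute errors in the estimates of $V_{t-1,i}$ and the mean absolute errors, over $z=(X,A')$, in the estimates of $V_{t,i}(z,\pm1)$. The map $x\mapsto\min\{e^x,2\}$ is $2$-Lipschitz, and $\log\Phi_{t-1}$ is $\kappa$-Lipschitz in the maximum norm of $(V_{t-1,i})_i$. Hence $\|g_t-g_t^*\|_1\le\lambda L^2\nu$.

All suprema in \eqref{eq:V} lie in $[0,T]$. The sampling part of each error therefore has expectation at most $T/\sqrt N$, and it changes by at most $T/N$ when one playout changes. By McDiarmid's inequality, a polynomial $N$ and an inverse polynomial optimization error give $\nu\le1/(\lambda L^2T)$. Finally, $\|g_t\|_1=K\,\E|g_t(X,A')|$ is the mean of a variable bounded by $\lambda L^2$, so Hoeffding's inequality yields $n_t$ from polynomially many samples.

\paragraph{Step 3.} We first show how to maximize $\ip{q-g_t}f$ over $\F$ up to an error of $1/(2T)$, for a given stochastic policy $q$. Let $c=K(q-g_t)$. Then $\ip{q-g_t}f=\E[c(z)f(z)]$ with $z=(X,A')$, and $|c|\le K+\lambda L^2$. Take $m$ independent copies $z_k$ of $z$. For $\theta\in(0,1]$ we have $\theta\F\subseteq\F$, so the definition of $\Bf_m$ with $w=1/K$ gives
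\[
 \E\sup_{f\in\F}\frac1m\sum_{k=1}^m\xi_kf(z_k)\le\frac{\Bf_m}{\theta m}+\frac\theta4 .
\]
Once $m^\alpha\ge c_0$, the choice $\theta=\sqrt{c_0m^{-\alpha}}$ bounds this by $\frac54\sqrt{c_0m^{-\alpha}}$. By symmetrization, contraction and McDiarmid's inequality, a polynomial $m$ makes the sample averages of $cf$ uniformly accurate to $1/(8T)$. It then suffices to maximize the sample average to accuracy $1/(4T)$.

To solve the game, we run exponential weights separately in every context, a device taken from \citet{NO20}. Let $N=\lceil8T^2\log K\rceil$ and $\beta=\sqrt{2\log K/N}$. For $k=1,\dots,N$, define the stochastic policies
\[
 p^{(k)}(x,a)\propto\exp\Bigl(-\beta\sum_{k'<k}f^{(k')}(x,a)\Bigr),\qquad
 q^{(k)}(x,a)=w_t(x,a)+\Bigl(1-\sum_{a'}w_t(x,a')\Bigr)p^{(k)}(x,a),
\]
and let $f^{(k)}\in\G\cup-\G$ be the approximate maximizer of $\ip{q^{(k)}-g_t}f$ computed as above. Let $q_t\in\Q_t$ and $\hf_t\in\F$ be the averages of the $q^{(k)}$ and of the $f^{(k)}$. In each context, the average regret of exponential weights is at most $\sqrt{2\log K/N}\le1/(2T)$. Hence, for every $f\in\F$,
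\[
 \ip{q_t-g_t}f\le\frac1N\sum_{k=1}^N\ip{q^{(k)}-g_t}{f^{(k)}}+\frac1{2T}\le\min_{q\in\Q_t}\ip{q-g_t}{\hf_t}+\frac1T ,
\]
which is \eqref{eq:game}. The policy $q_t$ can be evaluated at $X_t$ in polynomial time from the stored oracle outputs, so the whole algorithm runs in polynomial time.

\end{document}
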